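# A SHORT ANALYSIS OF A VARIANT OF THE RESOURCE ALLOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Katoh, Ibaraki and Mine proved three time bounds for the problem

$$\text{maximize } \sum_{i=1}^n x_i \quad\text{subject to}\quad \sum_{i=1}^n f_i(x_i)\le R,\quad x\in\mathbb Z_{\ge0}^n .$$

Here each $f_i:[0,\infty)\to\mathbb R$ is convex, nondecreasing and unbounded, $\sum_i f_i(0)\le R$, and function evaluations and arithmetic take constant time. We give a short, self-contained proof of all three. The first, $O(N^*\log n+n)$ for optimal value $N^*$, comes from the classical greedy method. The other two come from a single loop, which searches for all coordinates of an optimal solution at once. Given an upper bound $\bar N\ge N^*$, the loop takes $O(n\log n\log\bar N)$ time, which implies the original bound $O(n^2(\log\bar N)^2)$. Given an optimal solution of the continuous relaxation, it takes $O(n\log n)$ time. The proofs use no Lagrange multipliers, scaling phases or selection subroutines.

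## 1. Introduction

The classical resource allocation problem, with convex functions $f_i$ and a given integer $N$, is

$$P:\quad \text{minimize } z(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^n x_i=N,\quad x\in\mathbb Z^n_{\ge0}. \tag{1.1}$$

It amounts to choosing the $N$ smallest increments from $n$ sorted lists. The greedy method takes them one at a time (see Fox [2]). Polynomial algorithms were given by Katoh, Ibaraki and Mine [9], Galil and Megiddo [4], and Frederickson and Johnson [3]. Later approaches use scaling (Hochbaum [5]), successively halved steps (Rahn, Sanders and Singler [12, Appendix A]), divide and conquer (Shi, Zhang and Qin [13]), and soft heaps (Kaplan, Kozma, Zamir and Zwick [8]). The book [6] covers the early literature.

Our subject is the variant studied by Katoh, Ibaraki and Mine in [10]:

$$Q:\quad \text{maximize } \sum_{i=1}^n x_i\quad\text{subject to}\quad z(x)\le R,\quad x\in\mathbb Z^n_{\ge0}. \tag{1.2}$$

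As in [10], we assume throughout that each $f_i:[0,\infty)\to\mathbb R$ is convex, nondecreasing and unbounded, and that $z(0)\le R$. A function evaluation, comparison or arithmetic operation (including rounding) takes constant time. Let $N^*$ be the optimal value and $\bar N$ a given upper bound on it. Let $b(n,R)$ be the time needed to solve the relaxation $Q'$, in which $x\ge0$ is real. Theorems 3.2, 4.6 and 5.2 of [10] solve $Q$ in time

$$O(N^*\log n+n),\qquad O(n^2(\log\bar N)^2),\qquad O(b(n,R)+n\log n), \tag{1.3}$$

respectively. A footnote there lowers the second bound to $O(n(\log\bar N)^2)$ by appeal to [4]. We prove all of these bounds, and obtain the second in the stronger form $O(n\log n\log\bar N)$.

The work lies in the second and third bounds. For the second, [10] passes to a piecewise linear relaxation, finds a multiplier by nested binary searches, and rounds. Alternatively, one can put a polynomial algorithm for $P$ inside an outer search for $N^*$, but a complete proof must then include the analysis of that algorithm. For the third bound, [10] uses a separate rounding argument with four exchange cases, followed by a forward or a backward greedy method.

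We replace these arguments by one observation, Lemma 4.1. Fix a suitable optimal solution $x^*$, and ask one question "is $x_i^*\ge m_i$?" for every coordinate that is still unknown. Then the single test $z(m)\le R$ answers one of the questions. Thus $n$ ordinary one-dimensional searches can run side by side, and each test advances one of them. Binary search gives the second bound. Linear search from the continuous optimum gives the third.

The ingredients have precedents. When the number of increments to be chosen is prescribed and the $m_i$ are midpoints, Lemma 4.1 is the familiar rule for selection from two sorted arrays (see Bird [1, Chapter 4]), whose extension to more arrays is programming folklore. Joshi [7] also keeps an interval for each list and examines the two extreme lists. That method holds the total fixed, and treats a budget by an outer binary search. Lemma 5.1 adapts to $Q$ the usual exchange argument for proximity between continuous and integer optima of $P$; see Weinstein and Yu [14] and [5, 6]. Time bounds for $P$ in terms of the distance from a starting point appear in Oki and Sakaue [11]. Our contribution is to apply the selection rule directly to the budget constraint, with arbitrary trial values, so that one loop yields both bounds.

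## 2. Notation and Basic Facts

We write $|x|=\sum_i x_i$ for a nonnegative vector $x$, and compare vectors coordinatewise. In time bounds, $\log u$ means $\log_2\max\{u,2\}$. The assumptions make each $f_i$ continuous and the feasible regions nonempty and bounded, so $Q$ and $Q'$ have optimal solutions. They also make

$$c_i(t)=f_i(t)-f_i(t-1)\qquad(t\ge1\text{ real}) \tag{2.1}$$

nonnegative and nondecreasing in $t$.

An *item* is a pair $(i,t)$ with $1\le i\le n$ and $t$ a positive integer. Its *cost* is $c_i(t)$. We identify $x\in\mathbb Z^n_{\ge0}$ with the set of items $\{(i,t): t\le x_i\}$. This set has $|x|$ members and total cost $z(x)-z(0)$.

Fix an integer vector $a$, and order the items lexicographically by the keys

$$\bigl(c_i(t),\ t-a_i,\ i\bigr). \tag{2.2}$$

The vector $a$ only breaks ties, and we take $a=0$ until Section 5. Since $(i,t)$ precedes $(i,t+1)$, the first item outside a vector $x$ is the first of the $n$ items $(i,x_i+1)$. By induction, for every $k\ge 0$ the first $k$ items exist and form a vector $x^{(k)}$.

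**Proposition 2.1.** The vector $x^*=x^{(N^*)}$ is an optimal solution of $Q$.

*Proof:* The first $N^*$ items cost no more than any other $N^*$ items, and in particular no more than those of an optimal solution. Hence $z(x^*)\le R$. □

We call the items of $x^*$ *selected*. Thus $(i,t)$ is selected if and only if $x_i^*\ge t$, and every item that precedes a selected item is selected.

## 3. Algorithm A

The first algorithm is the classical greedy method [2, 10], included for completeness.

**Algorithm A**

Step 1: Set $x\leftarrow0$.

Step 2: Let $(p,x_p+1)$ be the first of the items $(i,x_i+1)$. If $z(x)+c_p(x_p+1)>R$, output $x$ and stop. Otherwise increase $x_p$ by one and repeat Step 2.

**Theorem 3.1.** Algorithm A solves $Q$ in $O(N^*\log n+n)$ time.

*Proof:* The algorithm runs through $x^{(0)},x^{(1)},\dots$. These vectors are feasible up to $x^{(N^*)}$, and the next one is not, so the output is $x^*$. We maintain $z(x)$ and keep the $n$ candidate items in a binary heap. Initialization takes $O(n)$ time, and each of the $N^*+1$ executions of Step 2 takes $O(\log n)$ time. □

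## 4. Algorithm B

In the following lemma, $U$ stands for the set of coordinates of $x^*$ that are still unknown.

**Lemma 4.1.** Let $U\subseteq\{1,\dots,n\}$ be nonempty. Let $m$ be an integer vector with $m_i\ge1$ for $i\in U$ and $m_i=x^*_i$ for $i\notin U$. Among the *trial items* $(i,m_i)$, $i\in U$, let $(p,m_p)$ be the first and $(q,m_q)$ the last.

(i) If $z(m)\le R$, then $x^*_p\ge m_p$.

(ii) If $z(m)>R$, then $x^*_q<m_q$.

*Proof:* If the first trial item is not selected, then none is. In that case $|m|>|x^*|=N^*$, so $z(m)>R$. This proves (i). If the last trial item is selected, then all are. In that case $m\le x^*$, so $z(m)\le z(x^*)\le R$. This proves (ii). □

The algorithm keeps integer bounds $l_i\le x_i^*\le u_i$ and uses the trial values

$$m_i=\lceil (l_i+u_i)/2\rceil . \tag{4.1}$$

Its correctness depends on this choice only through the property

$$l_i<m_i\le u_i\ \text{ if } l_i<u_i,\qquad m_i=l_i\ \text{ if } l_i=u_i. \tag{4.2}$$

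By rounding down, we may assume that $\bar N$ is an integer.

**Algorithm B**

Step 1: Set $l_i\leftarrow0$ and $u_i\leftarrow\bar N$ for all $i$.

Step 2: Let $U=\{i: l_i<u_i\}$. If $U$ is empty, output $l$ and stop.

Step 3: Define $m$ by (4.1), and $p,q$ as in Lemma 4.1. If $z(m)\le R$, set $l_p\leftarrow m_p$. Otherwise set $u_q\leftarrow m_q-1$. Return to Step 2.

**Theorem 4.2.** Given $\bar N\ge N^*$, Algorithm B solves $Q$ in $O(n\log n\log\bar N)$ time.

*Proof:* [Correctness] Initially $l\le x^*\le u$. As long as this holds, (4.2) shows that Lemma 4.1 applies in Step 3, and the lemma shows that the update preserves $l\le x^*\le u$. Hence the output is $x^*$.

[Running time] Each execution of Step 3 reduces one positive integer $u_i-l_i$ to at most half its value. There are therefore at most $n\lceil\log_2(\bar N+1)\rceil$ executions. We maintain $m$ and $z(m)$, and keep the trial items in a balanced search tree. Initialization takes $O(n\log n)$ time. Each execution affects only one index, and so takes $O(\log n)$ time. □

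The second bound of (1.3) needs no data structure at all: performing Steps 2 and 3 by scanning the indices already gives $O(n^2\log\bar N)$. The bound in the footnote of [10] also follows.

**Corollary 4.3.** Given $\bar N\ge N^*$, problem $Q$ can be solved in $O(n(\log\bar N)^2)$ time.

*Proof:* If $\bar N\ge\sqrt n$, then $\log n\le2\log\bar N$, and we use Algorithm B. Otherwise Algorithm A takes $O(\sqrt n\log n+n)=O(n)$ time. □

## 5. Algorithm C

Let $x'$ be any optimal solution of $Q'$. In this section we take $a_i=\lfloor x_i'\rfloor$ in (2.2), and $x^*$ is the solution defined by the resulting order. Proposition 2.1 and Lemma 4.1 remain valid, since their proofs do not depend on $a$.

**Lemma 5.1.** $\sum_{i=1}^n|x_i^*-a_i|\le2n$.

*Proof:* We claim that $x^*\ge a$ or $x^*\le a+\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Otherwise there are $i\ne j$ with $x_i^*<a_i$ and $x^*_j\ge a_j+2$. Then $(j,a_j+2)$ is selected and $(i,a_i)$ is not, so the former precedes the latter. A tie in cost would be broken the other way by (2.2). Therefore

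$$c_j(x'_j+1)\le c_j(a_j+2)<c_i(a_i)\le c_i(x'_i). \tag{5.1}$$

Since $x'_i\ge a_i\ge1$, we can move one unit of $x'$ from coordinate $i$ to coordinate $j$. The resulting vector $y\ge0$ has $|y|=|x'|$, and $z(y)<z(x')\le R$ by (5.1). By continuity, $y$ remains feasible when $y_j$ is increased slightly. This contradicts the optimality of $x'$ and proves the claim.

As $a$ is feasible for $Q$, we have $|a|\le|x^*|\le|x'|\le|a|+n$. If $x^*\ge a$, the sum in the lemma equals $|x^*|-|a|\le n$. If $x^*\le a+\mathbf 1$, it is at most $n+\sum_i(a_i+1-x^*_i)\le2n$. □

It now suffices to search outward from $a$. Among the trial values allowed by (4.2), we take the one nearest to $a_i$:

$$m_i=\min\{u_i,\ \max\{l_i+1,\ a_i\}\}. \tag{5.2}$$

**Algorithm C**

Step 1: Find an optimal solution $x'$ of $Q'$. Set $a_i\leftarrow\lfloor x'_i\rfloor$, $l_i\leftarrow0$ and $u_i\leftarrow\infty$ for all $i$.

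Step 2: Run the loop formed by Steps 2 and 3 of Algorithm B, with (5.2) in place of (4.1).

**Theorem 5.2.** Algorithm C solves $Q$ in $O(b(n,R)+n\log n)$ time, where $b(n,R)$ is the time needed to find an optimal solution of $Q'$.

*Proof:* [Correctness] Rule (5.2) satisfies (4.2). Hence $l\le x^*\le u$ throughout, as in Theorem 4.2, and the output is $x^*$.

[Running time] Consider the iterations that update a given index $i$. If $x^*_i\ge a_i$, their trial values $m_i$ rise in unit steps from $\max\{1,a_i\}$ to $x_i^*+1$. If $x_i^*<a_i$, they fall in unit steps from $a_i$ to $\max\{1,x_i^*\}$. In either case $l_i=u_i$ after at most $|x^*_i-a_i|+2$ updates. By Lemma 5.1 there are at most $4n$ iterations in all. As in Theorem 4.2, each takes $O(\log n)$ time after an initialization taking $O(n\log n)$ time. Step 1 takes $b(n,R)+O(n)$ time. □
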